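# Optimal Query Complexity for Kernelized Normalizing Constant Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the normalizing constant $Z=\int e^{-\lambda f}$ of a black-box energy $f$ is a basic step in Bayesian model selection and energy-based learning. When $f$ lies in a reproducing kernel Hilbert space (RKHS), the problem resembles quadrature for small $\lambda$ and optimization for large $\lambda$. However, the known upper and lower bounds (Cai & Scarlett, 2024) differ by polynomial factors, both with and without noise. We close these gaps. For the Matérn-$\nu$ kernel on $[0,1]^d$, with norm bound $B$ and Gaussian noise level $\sigma\ge0$, estimating $\log Z$ to within $\epsilon$ takes

$$\Theta\bigg(\Big(\frac{\lambda B}{\epsilon}\Big)^{\frac{d}{\nu+d}}+\frac{\lambda^2\sigma^2}{\epsilon^2}+\Big(\frac{\lambda B}{\ell}\Big)^{\frac d\nu}\Big(1+\frac{\lambda^2\sigma^2}{\ell^2}\Big)\bigg),\qquad \ell=\epsilon+\log\big(2+\lambda B\epsilon^{\nu/d}\big),$$

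queries. This holds at every temperature and noise level, for every $\epsilon$ up to a small constant times $\lambda B$, and no logarithmic factor is hidden. The complexity is the cost of quadrature at accuracy $\epsilon/\lambda$ plus the cost of optimization at accuracy $\ell/\lambda$. For $\lambda\sigma\ge1$, we also prove an additive law of this kind for arbitrary continuous kernels and base measures.

## 1 Introduction

This paper concerns the number of evaluations of an unknown energy $f$ that are needed to estimate

$$Z=\int e^{-\lambda f(x)}\,d\mu(x).$$

The quantity $Z$ is the marginal likelihood of a Bayesian model and the partition function of an energy-based model. The energy is often non-convex and available only through an expensive, noisy simulation. The inverse temperature $\lambda$ is often large: in Bayesian inference it plays the role of the number of data points.

Cai & Scarlett (2024) formulated the problem for energies of bounded RKHS norm. It lies between two well-studied tasks. As $\lambda\to0$ it becomes the integration of $f$, known as Bayesian quadrature. As $\lambda\to\infty$ it becomes the minimization of $f$, known as Bayesian optimization.

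The range between these limits has remained unresolved. With $T$ queries, constant noise and $\lambda$ growing polynomially in $T$, Cai and Scarlett bound the Matérn error between $\Omega(\lambda T^{-1/2})$ and $\widetilde O(\lambda T^{-\nu/(2\nu+d)})$. They leave open whether a better algorithm exists. The first bound is the quadrature rate and the second is the optimization rate, so the gap spans the entire difference between the two tasks. Without noise, their bounds differ by a factor $\sqrt T$. This leaves the question:

<p align="center"><i>At a given temperature, is a normalizing constant as easy as an integral, or as hard as a global minimum?</i></p>

We show that the two costs add, and that the required optimization accuracy is very coarse. Our contributions are as follows.

- **General kernels.** Let $\lambda\sigma\ge1$. For every continuous kernel and base measure, relative error $\epsilon$ costs at most $O(\lambda^2\sigma^2/\epsilon^2)$ queries more than estimating $\min f$ to within $1/(8\lambda)$. For Hölder kernels on the cube, a lower bound matches our upper bound up to a logarithmic change of temperature (Theorem 4.2).
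- **Matérn kernels.** We determine the query complexity up to constant factors, jointly in $\lambda$, $B$, $\sigma$ and $\epsilon$, including $\sigma=0$ (Theorem 5.1). Adaptivity is essential: without it, the noise term of quadrature is multiplied by the number of cells that optimization must search (Proposition 5.4).
- **A phase transition.** For a fixed budget, the Matérn minimax error has the quadrature rate up to a critical value of $\lambda$. It has the optimization rate once $\lambda$ exceeds that value by a logarithmic factor (Corollary 5.3).

## 2 Related Work

**Table 1.** Error after $T$ queries for the Matérn-$\nu$ kernel, with $B$ fixed. The two columns of previous bounds are from Table 1 of Cai & Scarlett (2024), and hold on the ranges of $\lambda$ stated there. The last column holds for $\lambda\le c\lambda_*$. For $\lambda\ge C\lambda_*\log T$, we show that the error in $\log Z$ is $\Theta(\lambda/\lambda_*)$.

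| Noise | Previous lower bound | Previous upper bound | Threshold $\lambda_*$ | This work |
|---|---|---|---|---|
| $\sigma=0$ | $\Omega(\lambda T^{-\frac\nu d-1})$ | $O(\lambda T^{-\frac\nu d-\frac12})$ | $T^{\frac\nu d}$ | $\Theta(\lambda T^{-\frac\nu d-1})$ |
| $\sigma=T^{-1/2}$ | $\Omega(\lambda T^{-1})$ | $\widetilde O(\lambda T^{-\frac{4\nu+d}{4\nu+2d}})$ | $T^{\min\{\frac\nu d,\frac{2\nu}{2\nu+d}\}}$ | $\Theta(\lambda T^{-1})$ |
| $\sigma=1$ | $\Omega(\lambda T^{-\frac12})$ | $\widetilde O(\lambda T^{-\frac{\nu}{2\nu+d}})$ | $T^{\frac\nu{2\nu+d}}$ | $\Theta(\lambda T^{-\frac12})$ |

**Normalizing constants.** The closest work is Cai & Scarlett (2024), whose model we adopt. Holzmüller & Bach (2025) study noiseless evaluations of $C^m$ energies, and identify a quadrature regime and an optimization regime for that class. Both papers fit a surrogate and correct it by importance sampling, which is also the last step of our algorithms. Ge et al. (2020) treat log-concave densities in high dimension. Baharav et al. (2024) use adaptive sampling to normalize a finite softmax. Pedramfar & Ravanbakhsh (2026) study cumulative KL regret for sampling from an unknown tilted distribution.

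**Kernel quadrature and optimization.** The randomized Matérn quadrature rate is $T^{-\nu/d-1}+\sigma T^{-1/2}$ (Novak, 1988; Cai et al., 2023). The optimization rate is $T^{-\nu/d}$ without noise (Bull, 2011). With constant noise it is $T^{-\nu/(2\nu+d)}$ up to logarithms (Scarlett et al., 2017; Vakili et al., 2021).

**Techniques.** Our proofs use several existing ideas.

- Averaging until a log-weight has variance about one is a standard rule for pseudo-marginal methods (Doucet et al., 2015).
- Lemma A.1 is a regularized form of the theorem of Kiefer & Wolfowitz (1960); see Camilleri et al. (2021). We prove it by an exchange argument, as in Madan et al. (2019).
- Our adaptive partition is that of Birman & Solomyak (1967), applied to a Gibbs measure.
- Our coefficient test is a form of sequential thresholding (Malloy & Nowak, 2014).
- The lower bounds use bump constructions going back to Bakhvalov (1959), and a noisy analogue of the relation between optimization and approximation in Novak (1988).

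**Notation.** We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. In Theorem 4.2 the constants are absolute. In the Matérn results they depend only on $\nu$, $d$ and the lengthscale. The volume of a cube $Q$ is $|Q|$.

## 3 Background

### 3.1 Kernelized Normalizing Constant Estimation

Let $\mu$ be a Borel probability measure on a compact metric space $\mathcal X$. Let $k$ be a continuous kernel with $k(x,x)\le1$. Its RKHS is $\mathcal H$, with norm $\|\cdot\|$, and $k_x=k(x,\cdot)$.

The energy satisfies $\|f\|\le B$. A query at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Everything except $f$ is known. We absorb the temperature by setting

$$g=-\lambda f,\qquad L=\lambda B,\qquad \tau=\lambda\sigma.$$

Thus $\|g\|_\infty\le\|g\|\le L$, and queries to $g$ have noise variance $\tau^2$. Define

$$\Phi(g)=\log\int e^g\,d\mu,\qquad d\pi_g=e^{g-\Phi(g)}\,d\mu.$$

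**Definition 3.1 (Query complexity).** $N_{\rm nc}(\epsilon)$ is the least $T\ge1$ such that some randomized adaptive algorithm with at most $T$ queries estimates $\Phi(g)$ to within $\epsilon$, with probability at least $3/4$, for every $\|g\|\le L$. We define $N_{\max}(\epsilon)$ in the same way for the target $\max g$.

For small $\epsilon$, additive error in $\Phi$ and relative error in $Z$ agree up to a factor of two. The median of $O(\log(1/\delta))$ independent runs has confidence $1-\delta$. Only queries are counted, so an algorithm may integrate and sample from functions it has constructed.

### 3.2 Importance Sampling with Noisy Evaluations

Set

$$R=\max\{1,\lceil\tau^2\rceil\},\qquad v=\tau^2/R\le1.$$

Given a bounded surrogate $\hat g$, the **correction step** draws $X_1,\dots,X_{n'}$ independently from $\pi_{\hat g}$. It averages $R$ fresh queries at $X_i$ to obtain $Y_i$, and returns

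$$\hat\Phi=\Phi(\hat g)+\log\Big(\frac1{n'}\sum_{i=1}^{n'}e^{Y_i-\hat g(X_i)-v/2}\Big).$$

We measure the quality of the surrogate by

$$\Psi(\hat g)=\int\big(\cosh(g-\hat g)-1\big)\,d\pi_g.$$

**Lemma 3.2 (Correction).** For every $C_1$ there is a $C_2$ with the following property. Let $\epsilon\in(0,1]$ and $\beta\in[0,1]$, and let $\hat g$ be a random surrogate with $\mathbb E\Psi(\hat g)\le C_1(v+\beta)$. Take $n'=1+\lfloor C_2(v+\beta)/\epsilon^2\rfloor$. Then $|\hat\Phi-\Phi(g)|\le\epsilon$ with probability at least $0.9$. The step uses at most $R+C_2(\tau^2+R\beta)/\epsilon^2$ queries.

The proof is in Appendix C.

## 4 General Kernels

### 4.1 The Proposed Algorithm and Result

Throughout this section $\tau>0$.

**Definition 4.1 (Resolution and hidden height).** For a probability measure $\xi$ on $\mathcal X$, let $\Sigma_\xi=\int k_x\otimes k_x\,d\xi$. Define

$$D(\kappa)=\sup_\xi\operatorname{tr}\big(\Sigma_\xi(\Sigma_\xi+\kappa)^{-1}\big),\qquad r_T^2=\frac{\tau^2}{T}\,D\Big(\frac{\tau^2}{L^2T}\Big),$$

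$$M(u)=\min\{T\ge1:r_T\le u\},\qquad h(L)=\sup\Big\{\|g\|_\infty:\ \|g\|\le L,\ \int e^{|g|}d\mu\le6\Big\}.$$

Here $D$ is the maximal effective dimension, and $r_T$ is the pointwise accuracy available from $T$ queries. The number $h(L)$ is the height of the tallest spike that changes $Z$ by only a constant factor.

> **Algorithm 1: Design and correct**
>
> 1. Set $T=M(\min\{1,\tau\}/2)$. Choose $x_1,\dots,x_T$, with repetitions allowed, to maximize $\det(I+L^2\tau^{-2}K)$, where $K_{ij}=k(x_i,x_j)$.
> 2. Query each $x_i$ once to obtain $y_i$.
> 3. Let $\hat g$ minimize $\sum_i(\hat g(x_i)-y_i)^2+(\tau/L)^2\|\hat g\|^2$ over $\mathcal H$.
> 4. Apply the correction step to $\hat g$ with $\beta=0$.

**Theorem 4.2.** Let $\epsilon\in(0,1/2]$ and $b_\mu=\|\int k_x\,d\mu\|$.

(a) Algorithm 1 gives
$$N_{\rm nc}(\epsilon)\le M\big(\min\{1,\tau\}/2\big)+C\big(1+\tau^2/\epsilon^2\big).$$

(b) We have $N_{\rm nc}(\epsilon)\ge M(2h(L))$. If $\epsilon\le b_\mu L/3$, then also $N_{\rm nc}(\epsilon)\ge b_\mu^2\tau^2/(9\epsilon^2)$.

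(c) We have $N_{\max}(u)\ge M(4u)$ for all $u>0$. Hence, for $\tau\ge1$,
$$N_{\rm nc}(\epsilon)\le N_{\max}(1/8)+C\tau^2/\epsilon^2.$$

**Remark 4.3.** The resolution $r_T$ is proportional to $\lambda$. For $\tau\ge1$, the terms $M(1/2)$ and $M(2h(L))$ are therefore the same quantity at two temperatures whose ratio is $4h(L)$. For a Hölder kernel on $[0,1]^d$ with Lebesgue measure, $h(L)=O(\log(2+L))$ by Lemma D.2.

**Remark 4.4.** Let $\gamma_T=\frac12\max\log\det(I+B^2\sigma^{-2}K)$ be the maximum information gain. The proof of (a) also works with any $T\ge8\max\{1,\tau^2\}\gamma_T$ in line 1. For the squared exponential kernel, $\gamma_T=O(\log^{d+1}T)$ (Srinivas et al., 2010). With $B,\sigma$ fixed and $\lambda\ge2$, this gives $O(\lambda^2\epsilon^{-2}+\lambda^2\log^{d+1}\lambda)$ queries.

### 4.2 Proof Outline of Theorem 4.2

**Review of Analysis in Previous Work.** Cai & Scarlett (2024) query each importance sample once. The noise then multiplies the second moment of a weight by $e^{\tau^2}$. When $\tau$ grows polynomially, their bound falls back on the uncorrected surrogate and inherits its sup-norm error. This is where the optimization rate enters.

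**Our Analysis.** The argument has three parts, and the details are in Appendix A.

**Part I: Noise in the Weights.** Averaging $R$ queries replaces $e^{\tau^2}$ by $e^v=1+O(v)$. Since $Rv=\tau^2$, the noise costs only $O(\tau^2/\epsilon^2)$ queries.

**Part II: Pointwise Accuracy Suffices.** The measure $\pi_g$ in the definition of $\Psi$ does not depend on the data. We can thus bound $\mathbb E\Psi$ one point at a time. No union bound over $\mathcal X$ is needed, and neither is any bound on $d\pi_g/d\mu$.

**Part III: Every Algorithm Misses a Spike.** From the average query distribution of any $T$-query algorithm, we construct a function of height at least $r_T/2$ that it cannot distinguish from zero. This gives the lower bounds for both $N_{\rm nc}$ and $N_{\max}$.

## 5 Matérn Kernels

### 5.1 The Proposed Algorithm and Result

Now let $\mathcal X=[0,1]^d$, let $\mu$ be Lebesgue measure, and let $k$ be the Matérn kernel of any smoothness $\nu>0$. Put

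$$\alpha=\nu/d,\qquad \omega=L\epsilon^\alpha,\qquad \ell=\epsilon+\log(2+\omega),$$

$$\mathsf{Int}(\epsilon)=\Big(\frac L\epsilon\Big)^{\frac1{1+\alpha}}+\frac{\tau^2}{\epsilon^2},\qquad \mathsf{Opt}(u)=\Big(\frac Lu\Big)^{\frac1\alpha}\Big(1+\frac{\tau^2}{u^2}\Big).$$

Let $p=\lceil\nu+d/2\rceil$, and fix a tensor grid of $p^d$ interior nodes in the unit cube. For a dyadic cube $Q$, let $I_Q$ denote tensor-product Lagrange interpolation at the rescaled nodes. Its Lebesgue constant $\Lambda$ does not depend on $Q$.

> **Algorithm 2: Locate, refine and correct** (for $\epsilon\le1$)
>
> 1. Set $u=\frac1{12\alpha}\log(2+\omega)$, $\ \bar L=e^{3u}L$, and $n=\big\lceil(\bar L/\epsilon)^{1/(1+\alpha)}+\bar L^{2/(1+2\alpha)}\big\rceil$.
> 2. **Locate.** Run the procedure of Lemma 5.5 at accuracy $u$ to obtain $g_0$.
> 3. **Refine.** Starting from $[0,1]^d$, split a dyadic cube $Q$ into its $2^d$ children whenever $\pi_{g_0}(Q)\,|Q|^{2\alpha}>n^{-1-2\alpha}$.
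> 4. On each final cube, average $R$ fresh queries at every node and interpolate. Clip the result pointwise to $[g_0-u,g_0+u]$, and call it $\hat g$.
> 5. **Correct.** Apply the correction step to $\hat g$ with $\beta=\bar L^2n^{-1-2\alpha}$.

For $\epsilon>1$, we run Algorithm 2 at accuracy $1$, at a higher temperature if necessary (Appendix B.3).

**Theorem 5.1.** There is a constant $c_0\in(0,1/2]$ such that, for all $L>0$, $\tau\ge0$ and $0<\epsilon\le c_0L$,

$$N_{\rm nc}(\epsilon)\asymp\mathsf{Int}(\epsilon)+\mathsf{Opt}(\ell).$$

**Remark 5.2.** The term $\mathsf{Int}(\epsilon)$ is the cost of integrating $f$ to within $\epsilon/\lambda$. The term $\mathsf{Opt}(\ell)$ is the cost of finding its minimum value to within $\ell/\lambda$. Some upper restriction on $\epsilon$ is necessary, because the output $0$ always has error at most $L$.

To state the result for a fixed budget, let $\epsilon^*_T=\inf\{\epsilon:N_{\rm nc}(\epsilon)\le T\}$, and put

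$$q_T=\lambda\Big(BT^{-1-\frac\nu d}+\frac\sigma{\sqrt T}\Big),\qquad \rho_T=\lambda\Big(BT^{-\frac\nu d}+B^{\frac d{2\nu+d}}\Big(\frac{\sigma^2}T\Big)^{\frac\nu{2\nu+d}}\Big).$$

**Corollary 5.3 (Phase transition).** There are constants $c,C$ such that, for all $T\ge C(1+\sigma^2/B^2)$,

$$\epsilon_T^*\asymp\begin{cases}q_T&\text{if }\rho_T\le c,\\ \rho_T&\text{if }\rho_T\ge C\log(2+\lambda B).\end{cases}$$

Below the threshold, the lower bounds of Cai & Scarlett (2024) are thus attained. Above it, the truth is polynomially larger than those bounds in each row of Table 1, by a factor $T$ in the noiseless case. Theorem 5.1 also covers the window between the two cases.

**Proposition 5.4 (Adaptivity is necessary).** Let $L\ge C$ and $\epsilon\le1$. An algorithm whose query points do not depend on its observations needs

$$\Omega\Big(\Big(\frac{L}{\log L}\Big)^{1/\alpha}\cdot\frac{\tau^2}{\epsilon^2}\Big)$$

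queries to estimate $\Phi$ to within $\epsilon$ with probability $3/4$.

### 5.2 Proof Outline of Theorem 5.1

**Review of the Standard Surrogate Bound.** A noiseless surrogate built on $n$ evenly spread points has sup-norm error of order $Ln^{-\alpha}$. When this is at most one, importance sampling gives error $Ln^{-\alpha-1/2}$. The surrogate's $L^2(\mu)$ error is smaller by a factor $\sqrt n$. This does not help directly, because the relevant measure is $\pi_g$, which may concentrate on the cells with the largest errors.

**Our Analysis.** We first learn $g$ very coarsely, and then adapt the partition to the estimated Gibbs measure. Full proofs are in Appendix B.

**Part I: Locating the Mass.** A union bound over cells would add a logarithm to $\mathsf{Opt}$. However, a Sobolev function has few large coefficients at the finest relevant scales. A sequential test discards a typical coefficient quickly and measures the few survivors again.

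**Lemma 5.5.** For every $u>0$, there is a procedure that makes $O\big((1+(L/u)^{1/\alpha})(1+\tau^2/u^2)\big)$ queries and returns a bounded function $g_0$. With probability at least $0.96$, it satisfies $\|g-g_0\|_\infty\le u$.

**Part II: Refining under the Gibbs Measure.** The suitably normalized local errors are square-summable over any partition. The splitting rule gives each of them weight at most $n^{-1-2\alpha}$, which recovers the missing factor $\sqrt n$. Clipping prevents a large error on a cube of small mass from being exponentiated.

**Lemma 5.6.** Line 3 of Algorithm 2 always produces $O(n)$ cubes. Conditionally on any $g_0$ with $\|g-g_0\|_\infty\le u$,
$$\mathbb E\Psi(\hat g)\lesssim v+e^{6u}L^2n^{-1-2\alpha}.$$

**Part III: Balancing the Stages.** The factor $e^{6u}$ multiplies the approximation error but not the noise term $v$. Moreover, when $\omega$ is large, refinement is polynomially cheaper in $\omega$ than location. We can therefore take $u$ as large as a constant times $\log(2+\omega)$.

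**Part IV: Lower Bound.** A spike on one of $m$ cells changes $\Phi$ by $\epsilon\le1$ once its height is about $\log(1+\epsilon m)$. At the finest scale that the norm bound allows, this height is $O(\ell)$. So the logarithm from Part III cannot be increased.

## 6 Conclusion

We determined the query complexity of normalizing constant estimation for Matérn energies, up to constants, at all temperatures and noise levels. It is the sum of a quadrature cost and a coarse optimization cost. For general kernels with $\lambda\sigma\ge1$, we proved additive upper and lower bounds whose temperatures differ by a factor $4h(L)$.

Our results count queries and do not bound running time. They also use Gaussian noise of known variance, as in the original formulation. Unknown noise distributions and the optimal dependence on the failure probability remain to be studied.

## A Proofs for General Kernels

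**Lemma A.1 (Designs).** Let $a>0$, $T\ge1$ and $\kappa=a/T$.

(i) Suppose $D(\kappa)\le T/2$. Let $x_1,\dots,x_T$ maximize $\det(I+K/a)$, and put $A=a+\sum_ik_{x_i}\otimes k_{x_i}$. Then $\langle k_x,A^{-1}k_x\rangle\le2D(\kappa)/T$ for every $x$.

(ii) For every probability measure $\xi$, we have $\max_x\langle k_x,(\Sigma_\xi+\kappa)^{-1}k_x\rangle\ge D(\kappa)/2$.

*Proof.* The maxima exist by compactness and continuity.

(i) Let $w_i=\langle k_{x_i},A^{-1}k_{x_i}\rangle$. Applying the definition of $D$ to the empirical measure of the design gives
$$\sum_iw_i=\operatorname{tr}\big((A-a)A^{-1}\big)\le D(\kappa).$$
So some $i$ has $w_i\le D(\kappa)/T\le1/2$. Let $A_-=A-k_{x_i}\otimes k_{x_i}$. Adding a point $x$ to the other $T-1$ points multiplies their determinant by $1+\langle k_x,A_-^{-1}k_x\rangle$. Optimality of $x_i$ and the Sherman–Morrison formula give
$$\langle k_x,A^{-1}k_x\rangle\le\langle k_x,A_-^{-1}k_x\rangle\le\langle k_{x_i},A_-^{-1}k_{x_i}\rangle=\frac{w_i}{1-w_i}\le\frac{2D(\kappa)}T.$$

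(ii) Take any probability measure $\xi'$ and put $S=\Sigma_\xi+\Sigma_{\xi'}$. The maximum is at least the average under $(\xi+\xi')/2$, which is
$$\tfrac12\operatorname{tr}\big(S(\Sigma_\xi+\kappa)^{-1}\big)\ge\tfrac12\operatorname{tr}\big(S(S+\kappa)^{-1}\big)\ge\tfrac12\operatorname{tr}\big(\Sigma_{\xi'}(\Sigma_{\xi'}+\kappa)^{-1}\big).$$
Both inequalities hold because inversion reverses the operator order. Now take the supremum over $\xi'$. ∎

**Proof of Theorem 4.2.**

*Upper bound.* Let $a=\tau^2/L^2$. The choice of $T$ gives $r_T\le\tau/2$, that is, $D(a/T)\le T/4$. So Lemma A.1(i) applies.

The ridge estimate is $\hat g=A^{-1}\sum_iy_ik_{x_i}$. Fix $x$ and put $z=A^{-1}k_x$. Then $\hat g(x)-g(x)$ is Gaussian, with mean $m_x=-a\langle z,g\rangle$ and variance $s_x^2=\tau^2\langle z,(A-a)z\rangle$. Since $a^2L^2=a\tau^2$,
$$m_x^2+s_x^2\le\tau^2\langle z,Az\rangle\le2r_T^2\le\tfrac12\min\{1,\tau^2\}\le v.$$
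Therefore
$$\mathbb E\cosh\big(\hat g(x)-g(x)\big)=\cosh(m_x)\,e^{s_x^2/2}\le e^{v/2}\le1+v.$$
Integrating against $\pi_g$ gives $\mathbb E\Psi(\hat g)\le v$. Lemma 3.2 and $R\le1+\tau^2$ prove (a).

For Remark 4.4, note that $D$ entered only as a bound on $\sum_iw_i$. If $t_j$ are the eigenvalues of $K/a$, then also $\sum_iw_i=\sum_jt_j/(1+t_j)\le\sum_j\log(1+t_j)=2\gamma_T$.

*Lower bounds.* Consider a $T$-query algorithm, and let $\xi$ be its average query distribution on the zero function. Put $\kappa=\tau^2/(L^2T)$. By Lemma A.1(ii), some $x$ has
$$G:=\langle k_x,(\Sigma_\xi+\kappa)^{-1}k_x\rangle\ge D(\kappa)/2.$$
If $G=0$, then $r_T=0$ and the bounds involving $M$ are immediate. Otherwise define
$$g=\frac{\tau}{\sqrt{2TG}}\,(\Sigma_\xi+\kappa)^{-1}k_x.$$
Then $\int g^2d\xi+\kappa\|g\|^2=\tau^2/(2T)$. Consequently,
$$\|g\|\le L,\qquad T\int g^2d\xi<\tau^2,\qquad g(x)=\tau\sqrt{G/(2T)}\ge r_T/2.$$

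Suppose the algorithm estimates $\Phi$ to within $\epsilon$. Lemma D.1 gives $\Phi(\pm g)\le2\epsilon\le1$, so $\int e^{|g|}d\mu\le2e<6$. Hence $r_T\le2h(L)$, which implies $T\ge M(2h(L))$.

Suppose instead that it estimates the maximum to within $u$. Lemma D.1 gives $\max g\le2u$, so $T\ge M(4u)$. Together with (a), this proves (c).

For the remaining claim in (b), take $g=3\epsilon b_\mu^{-2}\int k_x\,d\mu$. Then $\|g\|_\infty\le\|g\|=3\epsilon/b_\mu\le L$. Jensen's inequality gives $\Phi(g)\ge\int g\,d\mu=3\epsilon$. By Lemma D.1, $T(3\epsilon/b_\mu)^2\ge\tau^2$. ∎

## B Proofs for Matérn Kernels

We use two properties of the Matérn RKHS, both proved in Lemma D.3 with a constant $C_0\ge1$.

First, let $e_Q=\sup_Q|g-I_Qg|$. Every family $\mathcal P$ of disjoint dyadic cubes satisfies
$$\sum_{Q\in\mathcal P}|Q|^{-2\alpha}e_Q^2\le C_0^2L^2.\tag{1}$$

Second, fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$, and with $\psi=1$ on a set of volume at least $1/2$. Let $m$ be the $d$-th power of a positive integer. Divide the unit cube into $m$ equal cells, and let $\psi_i$ be $\psi$ rescaled to cell $i$. Then
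$$\Big\|\sum_{i=1}^m\theta_i\psi_i\Big\|\le C_0m^\alpha\|\theta\|_2.\tag{2}$$

### B.1 Locating the Mass

**Lemma B.1 (Sequential thresholding).** Let $t>0$, $\eta\in(0,1)$ and $1\le S\le N$. Suppose $\theta\in\mathbb R^N$ has at most $S$ coordinates with $|\theta_i|>t/2$. Suppose each coordinate can be observed repeatedly with independent centered Gaussian noise of variance at most $\tau_0^2$.

Then some procedure returns $\hat\theta$ with $\|\hat\theta-\theta\|_\infty\le2t$ with probability at least $1-\eta$. Its expected number of observations is
$$O\big(N(1+\tau_0^2/t^2)\log^2(2S/\eta)\big).$$

The proof is in Appendix C.

**Proof of Lemma 5.5.** Let $m_j=2^{jd}$ be the number of dyadic cubes at level $j$. Let $J\ge0$ be the least level with $C_0Lm_J^{-\alpha}\le u/2$. Then $m_J\lesssim1+(L/u)^{1/\alpha}$. By (1), the piecewise interpolant of $g$ at level $J$ is within $u/2$ of $g$.

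For a cube $Q$ with parent $Q^+$, and a node $z$ of $Q$, define
$$\theta_{Q,z}=g(z)-I_{Q^+}g(z).$$
For the root, take $I_{Q^+}g=0$. The polynomial $I_Qg-I_{Q^+}g$ is the interpolant on $Q$ of these coefficients. Summing these pieces over levels $0,\dots,J$ gives the level-$J$ interpolant. Each coefficient can be observed using at most $p^d+1$ fresh queries, with noise variance at most $(1+\Lambda^2)\tau^2$.

Consider level $j=J-i$. It has $p^dm_J2^{-id}$ coefficients. For $j\ge1$ we have $|\theta_{Q,z}|\le e_{Q^+}$, and for $j=0$ we have $|\theta_{Q,z}|\le L$. So by (1),
$$\sum_{\text{level }j}\theta_{Q,z}^2\lesssim L^2m_j^{-2\alpha}\lesssim u^24^{i\nu}.$$

Apply Lemma B.1 to this level with
$$t_i=\frac{u}{8\Lambda(i+1)^2},\qquad \eta_i=\frac{2^{-i}}{100}.$$
The bound on the sum of squares allows a known value $S_i\lesssim(i+1)^44^{i\nu}$, which we cap at the number of coefficients. Thus $\log(2S_i/\eta_i)\lesssim i+1$. The expected number of queries over all levels is at most
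$$C\sum_{i\ge0}m_J2^{-id}(i+1)^6\Big(1+\frac{\tau^2}{u^2}\Big)\le C'm_J\Big(1+\frac{\tau^2}{u^2}\Big).$$
Abort and return $0$ if the procedure would exceed 50 times this bound. By Markov's inequality, this happens with probability at most $0.02$.

Otherwise, build $g_0$ from the estimated coefficients. Outside a further event of probability $\sum_i\eta_i\le0.02$,
$$\|g-g_0\|_\infty\le\frac u2+\sum_{i\ge0}2\Lambda t_i\le u.\qquad∎$$

### B.2 Refining under the Gibbs Measure

**Proof of Lemma 5.6.** A cube that is split at level $j$ has $\pi_{g_0}$-mass greater than $n^{-1-2\alpha}m_j^{2\alpha}$. So the number of such cubes is at most
$$\min\{m_j,\ n^{1+2\alpha}m_j^{-2\alpha}\}.$$
Sum the first bound over $m_j\le n$ and the second over $m_j>n$. Both are geometric series of total $O(n)$. Hence the splitting stops with a partition $\mathcal P$ of $O(n)$ cubes.

Now fix $g_0$ with $\|g-g_0\|_\infty\le u$. Then $\pi_g\le e^{2u}\pi_{g_0}$. At a point $x\in Q\in\mathcal P$, the noisy interpolant equals $I_Qg(x)+\zeta(x)$, where $\zeta(x)$ is centered Gaussian with variance at most $\Lambda^2v$. The clipping interval contains $g(x)$ and has length $2u$. Therefore
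$$|g(x)-\hat g(x)|\le\min\{2u,\ e_Q+|\zeta(x)|\}\le a_Q+|\zeta(x)|,\qquad a_Q:=\min\{2u,e_Q\}.$$

Convexity gives $\cosh(a+b)\le\frac12(\cosh2a+\cosh2b)$. Also, $\cosh2a-1\le2a^2e^{2a}$ for $a\ge0$. Since $v\le1$,
$$\mathbb E\cosh\big(g(x)-\hat g(x)\big)-1\le e^{4u}e_Q^2+\tfrac12\big(e^{2\Lambda^2v}-1\big)\le e^{4u}e_Q^2+Cv.$$

Integrate against $\pi_g$, and then use the stopping rule and (1):
$$\mathbb E\Psi(\hat g)\le Cv+e^{6u}\sum_{Q\in\mathcal P}\big(\pi_{g_0}(Q)|Q|^{2\alpha}\big)\,|Q|^{-2\alpha}e_Q^2\le Cv+C_0^2e^{6u}L^2n^{-1-2\alpha}.\qquad∎$$

### B.3 Upper Bound in Theorem 5.1

We will use the identities
$$(L/\epsilon)^{1/(1+\alpha)}=\omega^{1/(1+\alpha)}/\epsilon,\qquad L^{1/\alpha}=\omega^{1/\alpha}/\epsilon.\tag{3}$$

**The case $\epsilon\le1$.** The choice of $n$ gives $\beta=\bar L^2n^{-1-2\alpha}\le\min\{1,n\epsilon^2\}$. By Lemmas 5.5, 5.6 and 3.2, Algorithm 2 succeeds with probability at least $0.96\cdot0.9>3/4$.

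Here $u\asymp\ell\asymp\log(2+\omega)$. So the number of queries is at most a constant times
$$1+\tau^2/\epsilon^2+\mathsf{Opt}(\ell)+(1+\tau^2)n.$$
It remains to bound the last term.

*If $\omega\le1$*, then $\bar L\lesssim L$. By (3),
$$L^{2/(1+2\alpha)}\le1+L^{1/\alpha}\le1+(L/\epsilon)^{1/(1+\alpha)}.$$
Hence $n\lesssim1+(L/\epsilon)^{1/(1+\alpha)}\le2/\epsilon$, and $(1+\tau^2)n\lesssim1+\mathsf{Int}(\epsilon)$.

*If $\omega>1$*, then $\bar L\lesssim\omega^{1+1/(4\alpha)}\epsilon^{-\alpha}$. Substituting into both terms of $n$ gives
$$n\lesssim\frac{\omega^{\chi}}\epsilon,\qquad \chi=\frac1\alpha\cdot\frac{\alpha+1/4}{\alpha+1/2}<\frac1\alpha.$$
The strict inequality absorbs any fixed power of $\ell$. Thus
$$n\lesssim\frac{\omega^{1/\alpha}}{\epsilon\,\ell^{2+1/\alpha}}=\frac{(L/\ell)^{1/\alpha}}{\ell^2}.$$
As $\ell\ge\log2$, this gives $(1+\tau^2)n\lesssim\mathsf{Opt}(\ell)$.

We have shown that $N_{\rm nc}(\epsilon)\lesssim1+\mathsf{Int}(\epsilon)+\mathsf{Opt}(\ell)$ for all $L>0$ and $\epsilon\le1$. The term $1$ is absorbed when $\epsilon\le L$. In particular, for $L\ge1$,
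$$N_{\rm nc}(1)\lesssim\mathsf{Opt}\big(\log(2+L)\big),\tag{4}$$
because the right side dominates both $L^{1/(1+\alpha)}$ and $\tau^2$ up to constants.

**The case $\epsilon>1$.** Let $y=L/\epsilon\ge2$ and $t=C_3(\log y)/\epsilon$, where $C_3$ is a large constant.

If $t\ge1$, then $\epsilon\le C_3\log L$, so $\ell\lesssim\log(2+L)$. The claim follows from (4).

If $t<1$, then $\log y<\epsilon/C_3$, so $\ell=\epsilon+\log(2+y\epsilon^{1+\alpha})\asymp\epsilon$. Jensen's inequality and Lemma D.2 give
$$\frac{\Phi(tg)}t\le\Phi(g)\le\max g\le\frac{\Phi(tg)+C\log(2+tL)}t.$$
Estimate $\Phi(tg)$ to within $1$ and divide by $t$. The resulting error is at most
$$\epsilon\cdot\frac{1+C\log(2+C_3y\log y)}{C_3\log y}.$$
For $C_3$ large, this is at most $\epsilon$ for every $y\ge2$.

The function $tg$ has norm bound $tL\ge1$ and noise level $t\tau$. Also $\log(2+tL)\asymp\log y\asymp t\epsilon$. Applying (4) with these parameters gives a cost of
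$$O\big(y^{1/\alpha}(1+\tau^2/\epsilon^2)\big)=O(\mathsf{Opt}(\ell)).\qquad∎$$

### B.4 Lower Bound in Theorem 5.1

Fix a successful algorithm with $T\ge1$ queries. We bound $T$ below by each term in turn.

**The noise term.** Constant functions belong to $\mathcal H$. For $c_0$ small, the constant $3\epsilon$ has norm at most $L$. Lemma D.1, applied to $0$ and $3\epsilon$, gives $T\ge\tau^2/(9\epsilon^2)$.

**The optimization term.** Let $a=(3+1/\alpha)\ell$, and note that $a>1$. If $L<C_0a$, then $\mathsf{Opt}(\ell)\lesssim1+\tau^2/\epsilon^2\lesssim T$.

Otherwise, let $m$ be the largest $d$-th power not exceeding $(L/(C_0a))^{1/\alpha}$. Then $m\asymp(L/\ell)^{1/\alpha}$, and $\|a\psi_i\|\le L$ by (2). Also $\epsilon m\le\omega^{1/\alpha}$ by (3). Hence
$$1+2m(e^{2\epsilon}-1)\le e^{2\epsilon}(1+4\omega^{1/\alpha})<e^a,$$
which implies
$$\Phi(a\psi_i)\ge\log\Big(1+\frac{e^a-1}{2m}\Big)>2\epsilon.$$
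Let $\xi$ be the average query distribution on the zero function. Some $i$ has $\xi(\psi_i\ne0)\le1/m$. Lemma D.1 gives both $T\ge m/2$ and $T\ge m\tau^2/a^2$. So $T\gtrsim\mathsf{Opt}(\ell)$.

**The quadrature term when $\omega>1$.** Here the optimization term already dominates.

- If $\epsilon\le1$, use (3) and $\omega^{1/(1+\alpha)}\lesssim(\omega/\log(2+\omega))^{1/\alpha}$.
- If $\epsilon>1$, put $y=L/\epsilon\ge2$. Use $\ell\lesssim\epsilon\log y$ and $y^{1/(1+\alpha)}\lesssim(y/\log y)^{1/\alpha}$.

In both cases, $(L/\epsilon)^{1/(1+\alpha)}\lesssim(L/\ell)^{1/\alpha}\lesssim T$.

**The quadrature term when $\omega\le1$.** Let $m$ be the largest $d$-th power not exceeding $(L/(50C_0\epsilon))^{1/(1+\alpha)}$, and put $a=50\epsilon\sqrt m$. By (3), $m\le1/\epsilon$. Also $\epsilon^{1+\alpha}\le c_0\omega\le c_0$. So for $c_0$ small, we have $a\le1$ and $m\ge32$.

Draw $\theta$ uniformly from $\{0,1\}^m$, and let $g=a\sum_i\theta_i\psi_i$. By (2), $\|g\|\le L$. Moreover,
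$$e^{\Phi(g)}=1+\frac bm\sum_i\theta_i\in[1,3],\qquad b=\int(e^{a\psi}-1)\in[a/2,2].$$

Suppose $T\le m/2$. Reveal $\theta_i$ whenever cell $i$ is queried. Given the revealed bits, the noise and the algorithm's randomness, at least $m/2$ bits remain independent and uniform. So every value of $\sum_i\theta_i$ has conditional probability at most $\sqrt{2/m}$.

For a fixed output, success confines $e^{\Phi(g)}$ to an interval of length $6\epsilon$. It therefore confines $\sum_i\theta_i$ to an interval of length $12\epsilon m/a=0.24\sqrt m$. The success probability is at most
$$(0.24\sqrt m+1)\sqrt{2/m}<0.6,$$
a contradiction. Thus $T>m/2\gtrsim(L/\epsilon)^{1/(1+\alpha)}$. ∎

### B.5 The Phase Transition and Adaptivity

**Proof of Corollary 5.3.** Direct substitution gives $\mathsf{Int}(q_T)\asymp T\asymp\mathsf{Opt}(\rho_T)$. Multiplying the argument of either function by $w\ge1$ divides its value by at least $w^{1/(1+\alpha)}$. The condition on $T$ makes $q_T/L$ and $\rho_T/L$ as small as needed, so Theorem 5.1 applies at any fixed multiples of $q_T$ and $\rho_T$.

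Suppose $\rho_T\le c$. For every $\epsilon$ we have $\mathsf{Opt}(\ell)\le\mathsf{Opt}(\log2)$, and this is an arbitrarily small multiple of $T$ when $c$ is small. By Theorem 5.1, $N_{\rm nc}(\epsilon)\le T$ at a large constant multiple of $q_T$, and $N_{\rm nc}(\epsilon)>T$ at a small one.

For the second case, note that $\ell\asymp\epsilon$ and $\mathsf{Int}(\epsilon)\le\mathsf{Opt}(\epsilon)$ whenever $2\log(2+L)\le\epsilon\le c_0L$. On this range, $N_{\rm nc}(\epsilon)\asymp\mathsf{Opt}(\epsilon)$. If $\rho_T\ge C\log(2+L)$, the range contains the required small and large constant multiples of $\rho_T$. ∎

**Proof of Proposition 5.4.** Let $a=2\log(2L^{1/\alpha})$. Let $m$ be the largest $d$-th power not exceeding $(L/(C_0(a+5)))^{1/\alpha}$. By (2), both $a\psi_i$ and $(a+5\epsilon)\psi_i$ have norm at most $L$. Also,
$$\Phi(a\psi_i)\ge a-\log(2m)\ge a/2.$$
The function $t\mapsto\Phi(t\psi_i)$ is convex and vanishes at $0$. Hence
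$$\Phi\big((a+5\epsilon)\psi_i\big)-\Phi(a\psi_i)\ge\frac{5\epsilon}a\,\Phi(a\psi_i)>2\epsilon.$$
For a non-adaptive algorithm, the average query distribution $\xi$ does not depend on the function. Choose $i$ with $\xi(\psi_i\ne0)\le1/m$. Lemma D.1 gives $T\ge m\tau^2/(25\epsilon^2)$. ∎

## C Proof of Technical Lemmas

**Proof of Lemma 3.2.** Condition on $\hat g$, and let $\Delta=g-\hat g$. Then $e^{\hat\Phi-\Phi(g)}$ is the mean of $n'$ independent copies of
$$U=\frac{d\pi_g}{d\pi_{\hat g}}(X)\,e^{\zeta-v/2},$$
where $X\sim\pi_{\hat g}$ and $\zeta\sim\mathcal N(0,v)$ are independent. Clearly $\mathbb EU=1$. Since $d\pi_g/d\pi_{\hat g}=e^\Delta\int e^{-\Delta}d\pi_g$, the AM–GM inequality gives
$$\mathbb EU^2=e^v\int e^\Delta d\pi_g\int e^{-\Delta}d\pi_g\le e^v\big(1+\Psi(\hat g)\big)^2.$$

By Markov's inequality, $\Psi(\hat g)\le20C_1(v+\beta)$ with probability at least $0.95$. On this event, $v,\beta\le1$ implies $\operatorname{Var}U\le C'(v+\beta)$, where $C'$ depends only on $C_1$.

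Take $C_2=80C'$. By Chebyshev's inequality, the mean is within $\epsilon/2$ of $1$ with conditional probability at least $0.95$. Its logarithm is then at most $\epsilon$ in absolute value. The number of queries is $n'R$, and the stated bound follows from $Rv=\tau^2$. ∎

**Proof of Lemma B.1.** Let $b_*=1+\lceil\log_2N\rceil$ and $\delta_b=\eta2^{-b}/(2S)$. Process each coordinate in rounds $b=1,\dots,b_*$. In round $b$, average
$$n_b=1+\big\lfloor8(\tau_0/t)^2\log(2/\delta_b)\big\rfloor$$
fresh observations. This average errs by more than $t/2$ with probability at most $\delta_b$. If its absolute value is at most $t$, output $0$ and stop. If the coordinate survives all rounds, output the last average.

*Accuracy.* An error above $3t/2$ can arise in only two ways.

1. A coordinate with $|\theta_i|>3t/2$ is set to zero. There are at most $S$ such coordinates, so this has probability at most $S\sum_b\delta_b\le\eta/2$.
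2. An average in round $b_*$ errs by more than $t/2$. This has probability at most $N\delta_{b_*}\le\eta/2$.

*Cost.* Let $W=\log(2S/\eta)\ge\log2$, so that $n_b\lesssim(1+\tau_0^2/t^2)(b+W)$. A coordinate with $|\theta_i|\le t/2$ survives each round with probability at most $1/2$. Its expected cost is therefore $O((1+\tau_0^2/t^2)W)$.

The remaining coordinates cost at most $O((1+\tau_0^2/t^2)\,Sb_*(b_*+W))$ in total. We have $b_*\lesssim\log(N/S)+W$ and $S\log^2(N/S)\le N$. Hence $Sb_*(b_*+W)\lesssim NW^2$. ∎

## D Auxiliary Lemmas

The *average query distribution* of an algorithm on $g$ is the law of a uniformly chosen one of its $T$ query points. We pad the run to exactly $T$ queries if necessary.

**Lemma D.1 (Two-point bound).** Suppose a $T$-query algorithm estimates a functional $F$ to within $\epsilon$, with probability at least $3/4$, on both $g$ and $g'$. Suppose $|F(g)-F(g')|>2\epsilon$. Then its average query distribution $\xi$ on $g$ satisfies
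$$T\,\xi(g\ne g')\ge\tfrac12,\qquad T\int(g-g')^2d\xi\ge\tau^2.$$

*Proof.* The two success events are disjoint, so the two transcript laws have total variation distance at least $1/2$. With shared randomness and noise, the runs agree until a point of $\{g\ne g'\}$ is queried. This gives the first claim.

The second claim is trivial for $\tau=0$. For $\tau>0$, the chain rule shows that the KL divergence between the transcript laws is $T\int(g-g')^2d\xi/(2\tau^2)$. By Pinsker's inequality, it is at least $1/2$. ∎

**Lemma D.2 (Maximum versus log-partition function).** Let $\mu$ be Lebesgue measure on $[0,1]^d$. Suppose $\|k_x-k_y\|\le C|x-y|^\gamma$ for some $\gamma>0$. Then every $\|g\|\le L$ satisfies
$$\max g\le\Phi(g)+C'\log(2+L),$$
where $C'$ depends only on $C$, $\gamma$ and $d$. Every Matérn kernel satisfies the hypothesis.

*Proof.* We have $g\ge\max g-1$ on a subcube of side $c(2+L)^{-1/\gamma}$ that contains a maximizer. Restrict the integral to this subcube. For Matérn kernels, the hypothesis follows from the Sobolev embedding of $H^{\nu+d/2}$ into $C^\gamma$ for $0<\gamma<\min\{\nu,1\}$. ∎

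The Lipschitz case of this bound is Lemma 3 of Holzmüller & Bach (2025).

**Lemma D.3 (Local structure of the Matérn RKHS).** Inequalities (1) and (2) hold.

*Proof.* Let $s=\nu+d/2$. We use two standard facts.

- The Matérn RKHS on $\mathbb R^d$ is $H^s(\mathbb R^d)$, with an equivalent norm (Wendland, 2004, Chapter 10). By restriction and Sobolev extension, the RKHS on the cube is $H^s([0,1]^d)$, again with an equivalent norm.
- On the unit cube, $\inf_P\|g-P\|_{H^s}\le C|g|_{H^s}$, where $P$ ranges over polynomials of degree at most $\lceil s\rceil-1$ (Dupont & Scott, 1980). Here $|\cdot|_{H^s}$ is the top-order Sobolev seminorm for integer $s$, and the Slobodeckij seminorm otherwise.

Interpolation reproduces these polynomials and has sup-norm operator norm $\Lambda$. Since $s>d/2$, Sobolev embedding gives $e_{[0,1]^d}\le C|g|_{H^s}$. Rescaling to a cube $Q$ gives
$$e_Q\le C|Q|^{s/d-1/2}|g|_{H^s(Q)}=C|Q|^\alpha|g|_{H^s(Q)}.$$
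The squared seminorm on $Q$ is the integral of a fixed nonnegative function over $Q$, or over $Q\times Q$. Its sum over disjoint cubes is therefore at most its value on the unit cube. This proves (1).

For (2), let $F=\sum_i\theta_i\psi_i$. The supports are disjoint, so for $j\in\{0,p\}$,
$$\|F\|_{H^j(\mathbb R^d)}\le Cm^{j/d-1/2}\|\theta\|_2.$$
Hölder's inequality in the Fourier domain then gives
$$\|F\|_{H^s}\le\|F\|_{L^2}^{1-s/p}\|F\|_{H^p}^{s/p}\le Cm^\alpha\|\theta\|_2.\qquad∎$$
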